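# The monopolist's problem with type-dependent costs: existence, relaxation, and uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ghisi and Gobbino attached two expected costs to a monopolist's price list: the optimistic cost $\mathcal G$, in which indifferent consumers choose in his favour, and the pessimistic cost $\mathcal F$, in which they choose against him. They proved that $\min\mathcal G=\inf\mathcal F$ when the cost of a sale does not depend on the buyer. We ask what these two numbers can be when it does, as in insurance.

We consider markets described by finitely many rational numbers, with quasilinear preferences and piecewise polynomial valuations. If types are uniformly distributed on finitely many polytopes, the possible values of $\inf\mathcal F$ are exactly the nonpositive upper semicomputable reals. If types follow self-similar Cantor measures, the possible values of $\min\mathcal G$ are, up to adding a rational number, exactly the lower semicomputable reals.

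In particular, either number can be uncomputable.

**Mathematics Subject Classification 2020:** 49J45, 91B03, 03D78.

**Key words:** monopolist, adverse selection, relaxation, semicomputable number, Hilbert's tenth problem, linearity test.

## 1 Introduction

In [11], Ghisi and Gobbino proved existence, relaxation and approximation theorems for a general form of the screening model of Rochet and Choné [20]. Their cost function depends on the product and on its price, but not on the consumer. This excludes insurance and credit, where the cost of a contract depends mainly on who signs it.

If the cost depends on the consumer, existence survives, while the optimistic and pessimistic values may differ (Example 5.1). One might still expect some other formula for the relaxed functional, and some other scheme that evaluates each value to a prescribed accuracy. We show that in general no such scheme exists, and we determine which numbers occur.

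The rest of this section presents the model, the literature, the hypotheses and the main results. Section 2 collects the classical facts that we use. Section 3 contains the precise statements, and section 4 their proofs. Section 5 gives counterexamples and indicates what remains open.

### 1.1 The model

We keep the conventions of [11], so that everybody minimizes. There is a compact metric space $X$ of consumers, with a probability measure $\mu$, and a compact metric space $Y$ of products. A distinguished product $y_\star$ stands for buying nothing. The set $\mathcal P$ of price lists consists of the lower semicontinuous functions $p:Y\to\mathbb R$ with $p(y_\star)\le0$.

If consumer $x$ buys $y$ at price $\pi$, his stress and the monopolist's cost are
$$s(x,y,\pi)=\pi-v(x,y),\qquad c(x,y,\pi)=C(x,y)-\pi .$$
The new feature is that $C$ depends on $x$. We set
$$A_p(x):=\arg\min\{s(x,y,p(y)):y\in Y\},\qquad \mathcal A_p:=\bigcup_{x\in X}A_p(x).$$
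Let $m_p(x)$ and $M_p(x)$ be the minimum and the maximum of $c(x,y,p(y))$ over $y\in A_p(x)$. The two expected costs are
$$\mathcal G(p):=\int_X m_p\,d\mu,\qquad \mathcal F(p):=\int_X M_p\,d\mu .$$
We study the *optimistic value*, the *pessimistic value*, and the *value with $k$ products*:
$$I_{\mathcal G}:=\inf_{\mathcal P}\mathcal G,\qquad I_{\mathcal F}:=\inf_{\mathcal P}\mathcal F,\qquad I_k:=\inf\{\mathcal G(p):p\in\mathcal P,\ |\mathcal A_p\setminus\{y_\star\}|\le k\}.$$

### 1.2 Previous work

For costs independent of $x$, it is proved in [11, Theorem 3.3] that $\mathcal G$ is the relaxation of $\mathcal F$ with respect to Γ-convergence of price lists. In particular $I_{\mathcal G}=I_{\mathcal F}$. The proof gives larger discounts on more profitable products, and the approximation theorem of [11] is deduced from it.

For quasilinear preferences such discounts also give explicit error bounds. See Madarász and Prat [16], and the argument attributed to Nisan in [4]. The method is unavailable if the profitability of a product depends on the buyer. Existence of optimistic minimizers does not need it; see for instance Zhang [23].

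The negative results known to us for computing optimal selling mechanisms concern running time [10, 15], or give explicit lower bounds on the size of menus [3, 21]. In those models the optimal value can be approximated in principle. We know of no earlier screening problem with a finite algebraic description whose value is uncomputable.

Our statements have the same form as the characterization of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [13]. Uncomputable values lying behind two one-sided approximations also occur in [14, 8], whose results we do not use. Hatami and Norine [12] applied Hilbert's tenth problem to inequalities between graph densities. There the undecidable question is an exact one, and the extremal values are computable.

Several ideas in our proofs are borrowed.

- The linearity test is due to Blum, Luby and Rubinfeld [6], and its Fourier analysis to [5].
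- Encoding a solution by linear functions comes from probabilistically checkable proofs [1].
- Lemma 4.1 is an elementary case of the principle that small measurable cocycles are coboundaries [2].
- Correcting errors after each step of a computation goes back to von Neumann [19].

### 1.3 Assumptions

A *polynomial market* is a model with the following properties.

**(Hp 1)** $X$ is a finite disjoint union of compact sets $X_i$, called *groups*. Moreover $\mu=\sum_i w_i\mu_i$, where the $w_i$ are positive rationals with sum 1 and $\mu_i$ is a probability measure with support $X_i$.

**(Hp 2)** Each group is of one of two kinds.

- In a *uniform group*, $\mu_i$ is normalized Lebesgue measure on a full-dimensional convex polytope with rational vertices.
- In a *Cantor group*, $\mu_i$ is the law of $\sum_{n\ge1}3^{-n}d_n$, where the $d_n$ are independent and uniform on a set $D\subseteq\{-1,1\}^d$.

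**(Hp 3)** $Y$ is the disjoint union of $\{y_\star\}$ and finitely many closed boxes $Y_j$ with rational vertices.

**(Hp 4)** On each $X_i\times Y_j$, the function $v$ is a polynomial with rational coefficients, and $C$ is a nonnegative rational constant. Both functions vanish when $y=y_\star$.

Apart from the dependence of $C$ on $x$, all the hypotheses of [11] hold. A polynomial market is specified by a finite list of rational numbers, so no uncomputable information is hidden in its data.

### 1.4 Results

A real number is *lower* (*upper*) *semicomputable* if it is the supremum (infimum) of a computable sequence of rationals. Our first result is the part of the theory of [11] that survives (cf. Theorem 3.1).

**Theorem 1.1** *In every polynomial market $\mathcal G$ has a minimizer, $I_{\mathcal G}$ is lower semicomputable, and $I_{\mathcal F}$ is upper semicomputable.*

If $C$ does not depend on $x$, the two values coincide, and hence they are computable. The next two results show that in general one-sided approximation is the most one can have (cf. Theorems 3.2 and 3.3).

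**Theorem 1.2** *A real number is the pessimistic value of a polynomial market with uniform groups if and only if it is nonpositive and upper semicomputable.*

**Theorem 1.3** *A real number differs by a rational from the optimistic value of a polynomial market with Cantor groups if and only if it is lower semicomputable.*

In the markets built for Theorem 1.2, the pessimistic value is also the infimum of the cost over finite product lines, however ties are broken. The number of products needed to come within $1/n$ of this infimum may admit no computable bound (Example 5.2).

The two theorems need different constructions. In the first, a price list can encode an arbitrarily large solution of a Diophantine system, and the consumers check it. In the second, incentive constraints force an optimal price list to record the entire run of a machine.

## 2 Computability and Fourier analysis: an overview

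A real number is *computable* if some algorithm approximates it to any requested accuracy. This happens if and only if it is both lower and upper semicomputable. If $H\subseteq\mathbb N$ is recursively enumerable but not recursive, then
$$\vartheta:=\sum_{n\in H}4^{-n-1}\tag{2.1}$$
is lower semicomputable and not computable [22].

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [17] in the following form. It follows from the usual one by Lagrange's four squares theorem and by naming all intermediate results.

**Theorem 2.1** *Let $S\subseteq\mathbb Z^2$ be recursively enumerable. Then there is a finite system of equations of the forms*
$$n_i=1,\qquad n_i+n_j=n_k,\qquad n_in_j=n_k$$
*such that $(n_1,n_2)\in S$ if and only if $(n_1,n_2)$ extends to a solution in integers.*

Let $\Sigma:=\{-1,1\}^{\mathbb N}$, with $0\in\mathbb N$, carry the uniform product measure. A *counter machine with oracle $t\in\Sigma$* has finitely many counters, initially zero, and a finite set $Q$ of states. It starts in a state $q_0$ and stops if it reaches the halting state $h$. Every state other than $h$ refers to one counter, with current value $\nu$, and carries one of three instructions:

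- add one to the counter and move to a given state;
- if $\nu=0$, move to one given state, and otherwise subtract one and move to another;
- move to one of two given states according to the sign of $t_\nu$.

These machines can carry out every algorithm that consults $t$ (see [18] and [9, Chapter 9]).

**Proposition 2.2** *If $\alpha\in[0,1]$ is lower semicomputable, some counter machine halts on a set of oracles of measure $\alpha$.*

Indeed, it is enough to search for a finite verification that $\sum_n2^{-n-2}(1+t_n)<\alpha$.

We also need one case of Bonami's hypercontractive inequality [7]. Products of sign sequences are taken coordinatewise.

**Theorem 2.3** *Let $\rho\in\Sigma^k$ have independent coordinates of mean $1/3$, and set $\mathcal N\phi(\omega):=\mathbb E\,\phi(\omega\rho)$. Then $\|\mathcal N\phi\|_2\le\|\phi\|_{10/9}$ with respect to the uniform measure on $\Sigma^k$.*

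Finally we recall the linearity test. For a real number $r$, let $\|r\|$ be its distance from $\mathbb Z$, and let $\langle r\rangle:=\lfloor r+1/2\rfloor$. Let $\oplus$ denote addition modulo 1 on $[0,1)$. The variables $\xi,\eta,\zeta$ are independent and uniform on $[0,1)$. For $\phi:[0,1)\to\mathbb R$ we set
$$\Delta\phi(\eta,\zeta):=\phi(\eta)+\phi(\zeta)-\phi(\eta\oplus\zeta).$$
Applying $\Delta$ to the identity gives the *carry* $\kappa(\eta,\zeta)\in\{0,1\}$.

**Proposition 2.4** *For every Borel function $\phi:[0,1)\to\mathbb R$ there is $n\in\mathbb Z$ such that*
$$\mathbb E\cos2\pi(\phi(\xi)-n\xi)\ge\mathbb E\cos2\pi\Delta\phi.\tag{2.2}$$
*For this $n$ we have $\mathbb E\|\phi(\xi)-n\xi\|\le(\mathbb E\|\Delta\phi\|)^{1/2}$.*

Proof. Let $\gamma_n$ be the Fourier coefficients of $e^{2\pi i\phi}$. The right-hand side of (2.2) equals $\sum_n|\gamma_n|^2\operatorname{Re}\gamma_n$, and $\sum_n|\gamma_n|^2=1$. This gives (2.2). The last assertion follows from $8\|r\|^2\le1-\cos2\pi r\le8\|r\|$ and the Cauchy–Schwarz inequality. $\square$

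## 3 Statements

### 3.1 Existence and one-sided approximation

**Theorem 3.1** *Consider a polynomial market. Then*

1. *$\mathcal F$ and $\mathcal G$ are well defined, $\mathcal G$ attains its minimum, and $I_{\mathcal G}\le I_{\mathcal F}\le0$;*
2. *from the data one can compute rational sequences $G_n\le I_{\mathcal G}$ and $F_n\ge I_{\mathcal F}$ with $G_n\to I_{\mathcal G}$ and $F_n\to I_{\mathcal F}$;*
3. *from the data and $k$ one can compute a rational sequence $G_{k,n}\le I_k$ that converges to $I_k$ as $n\to\infty$.*

### 3.2 Realization of semicomputable numbers

We denote by $\overline{\mathcal F}(p)$ the relaxation of $\mathcal F$, namely the infimum of $\liminf\mathcal F(p_n)$ over all sequences in $\mathcal P$ that Γ-converge to $p$. All we need about this notion is that uniform convergence to a continuous function implies Γ-convergence.

**Theorem 3.2** *Let $\beta\le0$ be upper semicomputable. Then there is a polynomial market with the following properties.*

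1. *All groups are uniform and four-dimensional. There is a single box $Y_1\subset\mathbb R^3$, and $C$ takes at most two values.*
2. *$I_{\mathcal F}=\inf_kI_k=\beta$.*
3. *$\mathcal G$ has a minimizer $p_0$ that is constant on $Y_1$. The number $\mathcal G(p_0)$ is rational, while $\overline{\mathcal F}(p_0)=\beta$.*

**Theorem 3.3** *Let $\alpha$ be lower semicomputable. Then there is a polynomial market with Cantor groups, and valuations of degree at most two, such that $I_{\mathcal G}-\alpha\in\mathbb Q$.*

These three theorems imply Theorems 1.1, 1.2 and 1.3.

## 4 Proofs

Auxiliary notation is local to each subsection. Replacing $p$ by $p-p(y_\star)$ leaves $A_p$ unchanged and does not increase costs. In proving lower bounds we may therefore assume that $p(y_\star)=0$.

### 4.1 Proof of Theorem 3.1

*Step 1. We prove that the functionals are well defined.*

The function $S(x):=\min_y\,(p(y)-v(x,y))$ is continuous. Hence the graph of $A_p$, which is the set $\{(x,y):p(y)-v(x,y)\le S(x)\}$, is compact. On this graph $p(y)=v(x,y)+S(x)$, so price and cost are continuous there. It follows that $m_p$ and $M_p$ are bounded, and respectively lower and upper semicontinuous.

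*Step 2. We replace price lists by compact sets.*

Compute a rational $V\ge\max|v|$, and set $K:=2V+1$ and $O:=Y\times[-K,K]$. A *menu* is a compact set $Z\subseteq O$ containing $(y_\star,0)$. For $\varepsilon\ge0$ let
$$A_Z^\varepsilon(x):=\{o\in Z:s(x,o)\le\min_Zs(x,\cdot)+\varepsilon\},$$
and let $m_Z^\varepsilon(x)$ and $M_Z^\varepsilon(x)$ be the minimum and maximum of $c(x,\cdot)$ on this set.

A menu $Z$ defines the price list $p(y):=\min(\{\pi:(y,\pi)\in Z\}\cup\{K\})$. Nobody pays $K$, so $m_p=m_Z^0$ and $M_p=M_Z^0$. In particular the trivial menu $\{(y_\star,0)\}$ shows that $I_{\mathcal F}\le0$.

Conversely, let $p\in\mathcal P$ with $p(y_\star)=0$. If $\min p<-K$, every price paid is at most $\min p+2V<0$, and the trivial menu is at least as good as $p$. Otherwise, by step 1, the graph of $p$ over $\mathcal A_p\cup\{y_\star\}$ is a menu that induces the same choices as $p$.

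Thus $I_{\mathcal G}$ and $I_{\mathcal F}$ are infima over menus, and $I_k$ is an infimum over menus with at most $k+1$ elements.

*Step 3. We define the approximations.*

Compute positive rationals $r_n\to0$ such that $s$ and $c$ change by at most $1/n$ when $x\in X$ and $o\in O$ are each moved by at most $r_n$. Choose a finite $r_n$-dense set $O_n\subset O$ of rational points containing $(y_\star,0)$.

Choose also a Borel map $T_n:X\to X$ that moves points by at most $r_n$ and takes finitely many rational values, with rational probabilities. This can be done effectively, by cutting polytopes along a grid and Cantor groups according to their first digits. Now set
$$G_n:=\min_{Z\subseteq O_n}\int m_Z^{2/n}(T_nx)\,d\mu-\frac1n,\qquad F_n:=\min_{Z\subseteq O_n}\int M_Z^{2/n}(T_nx)\,d\mu+\frac1n,$$
where $Z$ ranges over menus. These are computable sequences of rationals.

Let $Z$ and $Z'$ be menus at Hausdorff distance at most $r_n$. If $o\in A_Z^0(x)$, every $o'\in Z'$ within distance $r_n$ of $o$ belongs to $A_{Z'}^{2/n}(T_nx)$. Hence
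$$m_{Z'}^{2/n}(T_nx)-\tfrac1n\le m_Z^0(x),\qquad M_Z^0(x)\le M_{Z'}^{2/n}(T_nx)+\tfrac1n.$$
Rounding an arbitrary $Z$ to $O_n$ gives $G_n\le I_{\mathcal G}$. Taking $Z=Z'\subseteq O_n$ gives $F_n\ge I_{\mathcal F}$.

*Step 4. We pass to the limit.*

If $Z_n\to Z$ in the Hausdorff metric, all cluster points of sequences $o_n\in A_{Z_n}^{2/n}(T_nx)$ lie in $A_Z^0(x)$. Therefore
$$\liminf_n m_{Z_n}^{2/n}(T_nx)\ge m_Z^0(x),\qquad\limsup_nM_{Z_n}^{2/n}(T_nx)\le M_Z^0(x).$$

The space of menus is compact. Apply the first inequality and Fatou's lemma to minimizers for $G_n$, along a convergent subsequence that realizes $\liminf G_n$. We obtain a menu $Z$ with $\int m_Z^0\,d\mu\le\liminf G_n$. Thus $Z$ is a minimizer and $G_n\to I_{\mathcal G}$.

The second inequality, applied to the roundings of a fixed menu, gives $\limsup F_n\le I_{\mathcal F}$.

The condition $|Z|\le k+1$ is preserved by rounding and by Hausdorff limits. The same argument therefore proves statement (3). $\square$

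### 4.2 Proof of Theorem 3.2

Fix a positive integer $m\ge2|\beta|$, and set $a:=1/2-\beta/m$. Then $a\in[1/2,1]$ is lower semicomputable, so the set
$$S:=\{(n_1,n_2)\in\mathbb Z^2:n_1\ge1,\ n_2+1<an_1\}$$
is recursively enumerable. Fix a system of equations for $S$ as in Theorem 2.1.

We first construct finitely many tests, depending on $t\in[1/2,1]$, that can be passed exactly when $t<a$. We then turn the tests into consumers.

#### The tests

We introduce a Borel function $\phi_i:[0,1)\to[0,1)$ for each unknown $n_i$, and a Borel function $\psi:[0,1)^2\to[0,1)$ for each multiplicative equation. We call these functions *tables*. Consider the following expressions.

**(E1)** $\Delta\phi_i(\xi,\zeta)$, for each unknown.

**(E2)** $\phi_i(\xi)-\xi$ for each equation $n_i=1$, and $\phi_i(\xi)+\phi_j(\xi)-\phi_k(\xi)$ for each equation $n_i+n_j=n_k$.

**(E3)** $\phi_1(t\xi)-\phi_2(\xi)$.

For each equation $n_in_j=n_k$, with its table $\psi$, there are two more.

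**(E4)** $\psi(\xi,\eta)+\psi(\zeta,\eta)-\psi(\xi\oplus\zeta,\eta)$.

**(E5)** $\psi(\xi,\eta)+\psi(\xi,\zeta)-\psi(\xi,\eta\oplus\zeta)-\kappa(\eta,\zeta)\phi_k(\xi)+\langle\Delta\phi_j(\eta,\zeta)\rangle\,\phi_i(\xi)$.

The role of (E5) is to check a multiplication exactly, using a precision that does not depend on the size of the factors. This rests on the following fact.

**Lemma 4.1** *Let $d\in\mathbb Z$, and let $\phi:[0,1)\to\mathbb R$ be Borel with $\phi(\eta)-d\eta\in\mathbb Z$ for every $\eta$. If $\mathbb P(\Delta\phi\ne0)\le1/10$, then $d=0$.*

Proof. For every $\theta\in[0,1]$ we have $\mathbb E\cos(2\pi\theta\Delta\phi)\ge4/5$. By (2.2), the function $e^{2\pi i\theta\phi}$ has a Fourier coefficient of modulus at least $4/5$, at some frequency $n(\theta)$. By Parseval's identity, all its other coefficients have modulus at most $3/5$.

The map $\theta\mapsto e^{2\pi i\theta\phi}$ is continuous in $L^2$, so $n(\theta)$ is locally constant. Since $n(0)=0$ and $n(1)=d$, the conclusion follows. $\square$

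Set $M:=2^{24}$.

**Lemma 4.2** *Let $t\in[1/2,1]$.*

1. *If $t<a$, there are tables with values in $M^{-1}\mathbb Z$ such that every expression $E$ above satisfies $\|E\|\le5/M$ everywhere. They can be chosen jointly Borel in $t$ and their arguments.*
2. *If there are tables such that every expression satisfies $\mathbb E\|E\|\le10^{-6}$, then $t<a$.*

Proof. *Step 1. We prove statement (1).*

By the pigeonhole principle, there are pairs $(n_1,n_2)$ with $n_1$ arbitrarily large and $|n_1t-n_2|\le1/M$. If $t<a$, such a pair lies in $S$ as soon as $t+2/n_1<a$. In a fixed enumeration, take the first solution of the system that satisfies $|n_1t-n_2|\le1/M$. This choice is Borel in $t$.

With braces denoting fractional parts, set
$$\phi_i(\xi):=\{n_i\xi\},\qquad\psi(\xi,\eta):=\{n_i\xi\lfloor n_j\eta\rfloor\}.$$
Then (E1), (E2) and (E4) are integers, and (E3) is within $1/M$ of an integer. The expression (E5) is an integer too, because $\Delta\phi_j\in\{0,1\}$ and
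$$\lfloor n_j\eta\rfloor+\lfloor n_j\zeta\rfloor-\lfloor n_j(\eta\oplus\zeta)\rfloor=n_j\kappa(\eta,\zeta)-\Delta\phi_j(\eta,\zeta).$$
Now round all tables down to multiples of $1/M$. This leaves $\langle\Delta\phi_j\rangle$ unchanged, and every expression remains within $5/M$ of an integer.

*Step 2. Under the assumption of (2), we recover the unknowns.*

Put $\tau:=10^{-3}$. By (E1) and Proposition 2.4 there are integers $n_i$ with
$$\mathbb E\|\phi_i(\xi)-n_i\xi\|\le\tau.\tag{4.1}$$
Counting complete periods shows that
$$\mathbb E\|r\xi\|\ge1/8\qquad\text{for every real }r\text{ with }|r|\ge1.\tag{4.2}$$

By (E2) and (4.1), we have $\mathbb E\|r\xi\|\le4\tau$ for $r=n_i-1$ or $r=n_i+n_j-n_k$, according to the equation. By (4.2), all linear equations of the system hold. Since $t\xi$ has density at most 2, the same argument applied to (E3) gives
$$|n_1t-n_2|<1.\tag{4.3}$$

*Step 3. We prove that the multiplicative equations hold.*

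Fix an equation $n_in_j=n_k$. Apply Proposition 2.4 to each function $\psi(\cdot,\eta)$, always taking the first suitable integer in a fixed enumeration. By (E4) and Jensen's inequality, we obtain an integer-valued Borel function $b$ with
$$\mathbb E\|\psi(\xi,\eta)-b(\eta)\xi\|\le\tau.\tag{4.4}$$

Consider the integer-valued function of $(\eta,\zeta)$ given by
$$J:=\Delta b-n_k\kappa+n_i\langle\Delta\phi_j\rangle.$$
We have $|\langle\Delta\phi_j\rangle|\le2$. Inserting (4.1) and (4.4) in (E5) therefore gives $\mathbb E\|J\xi\|\le\tau^2+6\tau\le7\tau$. By (4.2), $\mathbb P(J\ne0)\le56\tau$.

Write $\phi_j(\eta)=n_j\eta-\ell(\eta)+r(\eta)$, where $\ell$ is integer-valued and $\mathbb E|r|\le\tau$. With probability at least $1-6\tau$ we have $|\Delta r|<1/2$, and then $\langle\Delta\phi_j\rangle=n_j\kappa-\Delta\ell$. In that case $J=\Delta\phi$, where
$$\phi(\eta):=b(\eta)-n_i\ell(\eta)+(n_in_j-n_k)\eta.$$
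Thus $\mathbb P(\Delta\phi\ne0)\le62\tau<1/10$, and Lemma 4.1 gives $n_in_j=n_k$.

We have shown that $(n_1,n_2)\in S$. By (4.3), $t<(n_2+1)/n_1<a$. $\square$

#### A minimum problem for sets

*Step 1. We encode all tables in one set.*

Take eight copies of every table, and describe each copy by 24 binary digits. Number all the resulting $\{0,1\}$-valued functions by $\nu=1,\dots,N$, and set
$$Y_1:=[0,2N+1]\times[0,1]^2.$$
Given a Borel set $U\subseteq Y_1$ and $t\in[1/2,1]$, define the $\nu$-th function as $1_U(2\nu+t,\xi,\eta)$. For tables in one variable we put $\eta=0$.

There are two kinds of tests.

- Each expression (E1)–(E5) reads at most eight table values. We read the $l$-th value from the $l$-th copy, and the test fails if $\|E\|>5/M$.
- For each table and each $l\ge2$, we compare copy $l$ with copy 1 at $\xi$, or at $(\xi,\eta)$. The test fails if they differ.

Let $R_U(t)$ be the sum of the failure probabilities of all tests. With $\delta:=10^{-7}$, define
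$$\mathcal E(U):=\int_{1/2}^11_U(t,0,0)\,\bigl(R_U(t)-\delta\bigr)\,dt.$$

*Step 2. We prove that*
$$\min_U\mathcal E(U)=-\delta\,(a-1/2).\tag{4.5}$$

Suppose that $R_U(t)<\delta$. Every argument at which a table is read has density at most 2. Hence any expression, evaluated on the first copies only, satisfies $\|E\|>5/M$ with probability at most $2R_U(t)$. It follows that $\mathbb E\|E\|\le5/M+\delta<10^{-6}$, and Lemma 4.2 gives $t<a$.

The integrand in $\mathcal E$ is therefore nonnegative for $t\ge a$, and it is always at least $-\delta$. To attain (4.5), use the tables of Lemma 4.2(1) in all copies, and put $(t,0,0)$ in $U$ exactly when $t<a$.

*Step 3. We rewrite $\mathcal E$.*

Set $x:=(t,\xi,\eta,\zeta)$. Cut $[1/2,1]\times[0,1]^3$ along the hyperplanes $\xi+\zeta=1$, $\eta+\zeta=1$ and $\xi\in M^{-1}\mathbb Z$. Fix one of the resulting polytopes and one test.

In the interior of the polytope, the product of $1_U(t,0,0)$ with the indicator of failure is a fixed function $\Phi$ of finitely many bits $1_U(z(x))$, and $\Phi(0)=0$. Each $z$ is a polynomial map with rational coefficients from the polytope to $Y_1$. Its first coordinate is $2\nu+t$ for some $\nu\ge0$. Because of the copies, different maps in the same test have different $\nu$.

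The products $\prod_{l\in L}(1-u_l)$ form a basis of the rational-valued functions on a Boolean cube. A function vanishing at the origin is therefore a rational linear combination of the functions $\max_{l\in L}u_l$ with $L\neq\emptyset$. Hence
$$\mathcal E(U)=\sum_ib_i\int_{X_i}\max_{z\in Z_i}1_U(z(x))\,d\mu_i.\tag{4.6}$$
Here the sum is finite, the $b_i$ are nonzero rationals, and $\mu_i$ is uniform on a rational polytope $X_i\subset\mathbb R^4$. Each $Z_i$ is a nonempty finite set of the maps above.

We call the points $z(x)$, $z\in Z_i$, the *ideal products* of $x\in X_i$. Any two of them are at distance at least 2.

#### The market

The groups are the $X_i$ in (4.6). Set
$$B:=\sum_i|b_i|,\qquad w_i:=|b_i|/B,\qquad\Lambda:=mB/\delta.$$
For $x\in X_i$ and $y\in Y_1$, let
$$\Pi(x,y):=\prod_{z\in Z_i}|y-z(x)|^2,\qquad d(x,y):=\min_{z\in Z_i}|y-z(x)|.$$
All factors of $\Pi$, except the smallest, lie between 1 and $(\operatorname{diam}Y_1)^2$. Hence there is a positive integer $A$ with $d^2\le\Pi\le Ad^2$.

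We call group $i$ *cheap* if $b_i<0$ and *expensive* if $b_i>0$. On $X_i\times Y_1$ we set
$$\begin{aligned}v&:=\Lambda-\Pi,&C&:=0&&\text{for cheap groups},\\ v&:=\Lambda-\Pi/A,\quad&C&:=2\Lambda&&\text{for expensive groups}.\end{aligned}$$
This is a polynomial market, and it satisfies statement (1).

For $x\in X_i$ define $c_U(x):=\Lambda\operatorname{sgn}(b_i)\max_{z\in Z_i}1_U(z(x))$. By (4.5) and (4.6),
$$\min_U\int_Xc_U\,d\mu=\beta.\tag{4.7}$$

#### The lower bound

Let $p\in\mathcal P$ with $p(y_\star)=0$, and consider the relatively open set
$$U:=\{z\in Y_1:p(y)+|y-z|^2<\Lambda\text{ for some }y\in Y_1\}.$$
Nobody pays more than $\Lambda$. Therefore
$$m_p\ge-\Lambda\ \text{ on cheap groups},\qquad m_p\ge0\ \text{ on expensive groups}.\tag{4.8}$$

If an expensive consumer has an ideal product in $U$, his minimal stress is negative, because $\Pi/A\le d^2$. He must then buy in $Y_1$, so $m_p(x)\ge\Lambda$.

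If a cheap consumer has no ideal product in $U$, every product gives him nonnegative stress, because $\Pi\ge d^2$. Then $y_\star\in A_p(x)$, so $M_p(x)\ge0$.

Together with (4.8), this gives $M_p\ge c_U$ everywhere. By (4.7), $\mathcal F(p)\ge\beta$.

Suppose in addition that $\mathcal A_p$ is finite. The argument above also gives $m_p(x)\ge c_U(x)$, unless $x$ is cheap and $v(x,y)=p(y)$ for some $y\in\mathcal A_p\cap Y_1$. For fixed $y$, each factor of $\Pi(\cdot,y)$ is a nonconstant polynomial, as its dependence on $t$ shows. Thus $v(\cdot,y)$ is a nonconstant polynomial on each group, and the exceptional consumers form a null set. Hence $\mathcal G(p)\ge\beta$, which shows that $I_k\ge\beta$ for every $k$.

#### The upper bound

Let $U$ attain the minimum in (4.7), and let $\varepsilon>0$. Apply inner regularity to the finite measure $\sum_i\sum_{z\in Z_i}w_i\,z_\#\mu_i$. We find compact sets $K_1\subseteq U$ and $K_0\subseteq Y_1\setminus U$ such that, outside a set of consumers of measure at most $\varepsilon$, all ideal products lie in $K_0\cup K_1$.

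Choose $\theta\in(0,\varepsilon)$ with $A\theta<\operatorname{dist}(K_0,K_1)^2$, the distance being infinite if one set is empty. Choose a finite set $H\subseteq K_1$ such that $A\operatorname{dist}(z,H)^2<\theta$ for every $z\in K_1$. Define $p_\varepsilon\in\mathcal P$ by
$$p_\varepsilon(y_\star):=0,\qquad p_\varepsilon:=\Lambda-\theta\ \text{ on }H,\qquad p_\varepsilon:=\Lambda+\theta\ \text{ on }Y_1\setminus H.$$
Then $\mathcal A_{p_\varepsilon}\subseteq H\cup\{y_\star\}$.

Consider a consumer whose ideal products all lie in $K_0\cup K_1$, and recall that $d^2/A\le\Lambda-v\le Ad^2$. If one ideal product lies in $K_1$, he strictly prefers some product of $H$ to $y_\star$. Otherwise $y_\star$ is his only choice. In both cases $M_{p_\varepsilon}(x)\le c_U(x)+\theta$.

For the remaining consumers, $M_{p_\varepsilon}(x)\le c_U(x)+\Lambda+\theta$. Hence
$$\mathcal G(p_\varepsilon)\le\mathcal F(p_\varepsilon)\le\beta+(\Lambda+1)\varepsilon.$$
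With the lower bound, this proves statement (2).

#### Conclusion

Let $p_0:=\Lambda$ on $Y_1$ and $p_0(y_\star):=0$. Then $A_{p_0}(x)$ consists of $y_\star$ and the ideal products of $x$, so equality holds in (4.8). Thus $p_0$ minimizes $\mathcal G$, and $\mathcal G(p_0)=-\Lambda\sum_{b_i<0}w_i$ is rational.

Finally, $p_\varepsilon\to p_0$ uniformly. Therefore $\beta=I_{\mathcal F}\le\overline{\mathcal F}(p_0)\le\beta$. $\square$

### 4.3 Proof of Theorem 3.3

After subtracting an integer we may assume that $\alpha\in[0,1]$. Take a machine as in Proposition 2.2, with $k\ge2$ counters and with states labelled by integers.

#### A function that records the computation

Let $\Omega:=Q\times\Sigma\times\Sigma^k$, with its uniform probability measure. We write its points as $z=(q,t,\omega)$, and call $\omega^1,\dots,\omega^k$ the *blocks* of $\omega$. For $\nu\in\mathbb N^k$ set $\chi_\nu(\omega):=\prod_j\omega^j_{\nu^j}$.

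Let $(q_n,\nu_n)$ be the state and the counter values after $n$ steps with oracle $t$. This sequence ends if $h$ is reached. With $\lambda:=(4\cdot3^k|Q|)^{-1}$, define
$$f(q,t,\omega):=\sum_{n:\,q_n=q}\lambda^n\chi_{\nu_n}(\omega).$$
Then $|f|\le2$, and $f$ is odd in each block. Moreover $f(h,t,\cdot)$ is a positive multiple of some $\chi_\nu$ if the machine halts, and it is zero otherwise. Hence
$$\mathbb P\bigl(f(h,t,\omega)>0\bigr)=\alpha/2.\tag{4.9}$$

Each instruction has one or two *branches*. To a branch that refers to counter $j$ we associate two substitutions of the block $\varpi=\omega^j$.

| Branch | First substitution | Second substitution |
|---|---|---|
| add one | $(\varpi_1,\varpi_2,\dots)$ | the same |
| counter is positive, subtract one | $(1,\varpi_0,\varpi_1,\dots)$ | $(-1,\varpi_0,\varpi_1,\dots)$ |
| counter is zero | $\varpi$ | $(\varpi_0,-\varpi_1,-\varpi_2,\dots)$ |
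| oracle digit is $\pm1$ | $\varpi$ | $\pm t\varpi$ |

Averaging $\chi_\nu$ over the two substitutions gives $\chi_{\nu'}$ if the branch is taken at $\nu$ and leads to $\nu'$. It gives zero if the branch is not taken. For fixed $t$, each substitution sends the uniform measure to a measure of density at most 2.

For $u:\Omega\to\mathbb R$ define
$$Tu(q,t,\omega):=\sum_{\text{branches }q'\to q}\tfrac12\bigl(u(q',t,\omega')+u(q',t,\omega'')\bigr),$$
where $\omega'$ and $\omega''$ are given by the two substitutions of the branch. Let $g(q,t,\omega)$ be $\chi_0(\omega)$ if $q=q_0$, and zero otherwise. Then
$$f=g+\lambda Tf.\tag{4.10}$$

A monopolist could interrupt this recursion by violating it on a small set. To prevent this we add redundancy.

Independently for every $j\le k$ and $n\in\mathbb N$, choose uniformly one of three signs $\rho_n^{j,1},\rho_n^{j,2},\rho_n^{j,3}$ to be $-1$, and let the other two be $1$. For $r\in\{1,2,3\}^k$ set
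$$\omega^{(r)}:=(\omega^j\rho^{j,r_j})_{j\le k},\qquad z^{(r)}:=(q,t,\omega^{(r)}).$$
The three signs add up to 1. Hence, for every $\nu$,
$$\sum_r\chi_\nu(\omega^{(r)})=\chi_\nu(\omega).\tag{4.11}$$

Let $\bar z$ be obtained from $z$ by changing the sign of $\omega^1$. With $z$ uniform and independent of $\rho$, consider three *rules* for a function $u$:
$$\begin{aligned}&\textbf{(R1)}&u(z)&\ge g(z)+\lambda\sum_rTu(z^{(r)}),\\&\textbf{(R2)}&0&\ge\tfrac12\bigl(u(z)+u(\bar z)\bigr),\\&\textbf{(R3)}&0&\ge u(h,t,\omega).\end{aligned}$$
The function $Tf(q,t,\cdot)$ is an absolutely convergent series in the $\chi_\nu$. By (4.10), (4.11) and oddness, $f$ satisfies (R1) and (R2) with equality everywhere.

There are at most $2|Q|$ branches. The coefficients of $u$ on the right of (R1) are therefore nonnegative with sum at most $1/2$.

**Lemma 4.3** *There is a constant $B$, depending only on the machine, with the following property. If a bounded Borel function $u$ violates (R1) and (R2) with probabilities $\varepsilon_1$ and $\varepsilon_2$, then*
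$$\mathbb P(u\ne f)\le B(\varepsilon_1+\varepsilon_2).$$

Proof. We first condition on $t$. Let $\varepsilon(t)$ be the conditional probability that (R1) fails. Choose $H>0$ with $f-u\le H$, and set
$$E_n:=\{(q,\omega):(f-u)(q,t,\omega)>2^{-n}H\},\qquad e_n:=\mathbb P(E_n).$$
Then $e_0=0$, and the sets $E_n$ increase to the set where $u<f$.

Let $N_n$ be the set of those $\omega$ such that, for some $q$, the formula for $Tu(q,t,\omega)$ involves a point of $E_n$. There are at most $4|Q|$ substitutions, and each lands in $E_n$ with probability at most $2|Q|e_n$. Thus $\mathbb P(N_n)\le8|Q|^2e_n$.

If (R1) holds at $(z,\rho)$ and no $\omega^{(r)}$ lies in $N_n$, then $(f-u)(z)\le2^{-n-1}H$. Each of the signs $\rho_n^{j,1},\rho_n^{j,2},\rho_n^{j,3}$ has mean $1/3$, so $\mathbb P(\omega^{(r)}\in N_n\mid\omega)=\mathcal N1_{N_n}(\omega)$. At every point of $E_{n+1}$, therefore, one of the following holds:

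- (R1) fails with conditional probability at least $1/2$;
- $3^k\,\mathcal N1_{N_n}(\omega)\ge1/2$.

Markov's inequality and Theorem 2.3 give
$$e_{n+1}\le2\varepsilon(t)+4\cdot9^k\,\mathbb P(N_n)^{9/5}\le2\varepsilon(t)+B_1e_n^{9/5},$$
where $B_1$ depends only on the machine.

Choose $\varepsilon_0\in(0,1/4]$ with $B_1(4\varepsilon_0)^{4/5}\le1/2$. If $\varepsilon(t)\le\varepsilon_0$, induction gives $e_n\le4\varepsilon(t)$ for every $n$. Otherwise $e_n\le1\le\varepsilon(t)/\varepsilon_0$. Letting $n\to\infty$ and integrating in $t$, we get $\mathbb P(u<f)\le\varepsilon_1/\varepsilon_0$.

If $u(z)>f(z)$ and (R2) holds at $z$, then $u(\bar z)<f(\bar z)$. Hence $\mathbb P(u>f)\le\varepsilon_2+\mathbb P(u<f)$. $\square$

#### The market

*Step 1. We embed $\Omega$ in a Euclidean space.*

For $\varpi\in\Sigma$ let $\iota(\varpi):=\sum_{n\ge0}3^{-n}\varpi_n$. We identify $z$ with the point $(q,\iota(t),\iota(\omega^1),\dots,\iota(\omega^k))\in\mathbb R^{k+2}$.

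Suppose that $z$ and $z'$ have the same state and first differ at a digit of index $N$. Then $|z-z'|\ge3^{-N}$. The $n$-th term of $f$ depends only on digits of index at most $n$, and $\lambda\le1/9$. Thus
$$|f(z)-f(z')|\le4|z-z'|^2.\tag{4.12}$$
This also holds if the states differ, since then $|z-z'|\ge1$.

*Step 2. We put the rules in a common form.*

For each $n\in\mathbb N$, collect the signs
$$t_n,\qquad\omega_n^j,\qquad\omega_n^j\rho_n^{j,i},\qquad t_n\omega_n^j\rho_n^{j,i}\qquad(j\le k,\ i\le3)$$
in a vector $d_n$. These vectors are independent and uniform on a set $D\subset\{-1,1\}^{1+7k}$. Let $\mu_D$ be the law of $x:=\sum_{n\ge1}3^{-n}d_n$, and let $X_D$ be its support.

Condition on one of the $N_0:=|Q||D|$ equally likely values of $(q,d_0)$. The nontrivial substitutions change $\iota(\varpi)$ into
$$3(\iota(\varpi)-\varpi_0),\qquad\pm1+\iota(\varpi)/3,\qquad2\varpi_0-\iota(\varpi),\qquad\pm\iota(t\varpi).$$
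Every point at which a rule evaluates $u$ is therefore an affine function of $x$ with rational coefficients.

Introduce a symbol $\star$, with $u(\star)=f(\star)=0$. Each rule, for each value of $(q,d_0)$, becomes a *constraint*
$$u(z_0(x))\ge\gamma+\sum_{l=1}^ma_l\,u(z_l(x)).\tag{4.13}$$
Here $\gamma\in\{-1,0,1\}$, and the $a_l$ are nonnegative rationals with sum 1; in (R1) the missing weight is given to $\star$. Each $z_l$ is either the constant $\star$ or a rational affine map from $X_D$ to $\Omega$. In the second case the image of $\mu_D$ has bounded density on $\Omega$.

We call a constraint *hard* if it comes from (R1) or (R2), and *soft* if it comes from (R3). There are $N_0$ soft constraints, and they have $z_0=\star$, $\gamma=0$ and $m=1$.

By (4.12), there is an integer $L\ge4$ such that, for all the maps above,
$$|f(z_l(x))-f(z_l(x'))|\le L|x-x'|^2\qquad\forall x,x'\in X_D.\tag{4.14}$$

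*Step 3. We define products and consumers.*

The products are $y_\star$, a rational box $Y_0\supset\Omega$, and, for each constraint $e$, a box
$$Y_e:=[-1/2,1/2]^{1+7k}\times[-2,2]^m,$$
whose points we write as $(x',b)$.

For each constraint $e$ there are $m+1$ groups $(e,0),\dots,(e,m)$, each with type distribution $\mu_D$. All groups of the market have the same mass $w$.

It is convenient to write the stress as $\pi+\sigma(x,y)$ and the cost as $\widetilde C(x,y)-\pi$. For group $(e,l)$ we set
$$\sigma(x,y):=\begin{cases}L|y-z_l(x)|^2&\text{if }y\in Y_0\text{ and }z_l\ne\star,\\0&\text{if }y=y_\star\text{ and }z_l=\star,\\L|x-x'|^2+\gamma&\text{if }y=(x',b)\in Y_e\text{ and }l=0,\\L|x-x'|^2+b_l-a\cdot b&\text{if }y=(x',b)\in Y_e\text{ and }l\ge1,\\5&\text{otherwise.}\end{cases}$$
Thus $\sigma\ge-4$ for all groups, and $\sigma\ge0$ for the groups of soft constraints.

The *intended products* of group $(e,0)$ are those of $Y_e$. For $l\ge1$ they are those of $Y_0$ if $z_l\ne\star$, and $y_\star$ alone if $z_l=\star$.

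We put $\widetilde C=0$ on intended products. On all other products we put $\widetilde C=W$ if $e$ is hard, and $\widetilde C=W':=2/(wN_0)$ if $e$ is soft. The integer $W\ge\max\{12,W'\}$ will be chosen at the end.

To meet (Hp 4), set
$$v(x,y):=\sigma(x,y_\star)-\sigma(x,y)+W1_{y\ne y_\star},\qquad C(x,y):=\widetilde C(x,y)-\widetilde C(x,y_\star)+W1_{y\ne y_\star}.$$
This is a polynomial market of the required kind. Under the change of price list $p\mapsto p+W1_{y\ne y_\star}$, the two descriptions give the same choices. Their expected costs differ by the rational constant $\int\widetilde C(x,y_\star)\,d\mu$.

It is therefore enough to prove that $\min\mathcal G=\alpha$ in the description by $\sigma$ and $\widetilde C$, which we use from now on.

For group $(e,l)$, define the *reference cost*
$$R_{e,l}(x):=\gamma\,1_{l=0}-f(z_l(x))\in[-3,3].$$
Its integral over the whole market is zero. Indeed, summing over $d_0$ removes the conditioning, and $g$ has mean zero. Since $k\ge2$, each point at which $f$ is evaluated then has a block that is uniform and independent of its other coordinates, and $f$ is odd in that block.

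#### The upper bound

Set $p(y_\star):=0$, and $p:=f$ on $\Omega\subset Y_0$. For a constraint $e$ and $x\in X_D$, let $b(x):=(f(z_l(x)))_{l=1}^m$. Give the product $(x,b(x))\in Y_e$ the price
$$a\cdot b(x)\quad\text{if }e\text{ is hard},\qquad\max\{b_1(x),0\}\quad\text{if }e\text{ is soft}.$$
Give all remaining products the price 10. Then $p\in\mathcal P$. Products with price 10, or falling under the last case in the definition of $\sigma$, give stress at least 3 and play no role below.

Let $e$ be hard. Since $f$ satisfies (4.13) with equality, the product $(x',b(x'))$ gives consumer $x$ of group $(e,l)$ the stress $f(z_l(x'))+L|x-x'|^2$. By (4.12) and (4.14), his minimal stress is $f(z_l(x))$. It is attained both at $(x,b(x))$ and at $z_l(x)$, where $\star$ is read as $y_\star$. Choosing the intended one gives $m_p(x)\le R_{e,l}(x)$.

Let $e$ be soft. In group $(e,1)$ the product $z_1(x)$ is again optimal, so $m_p(x)\le R_{e,1}(x)$. In group $(e,0)$ the minimal stress is zero and $R_{e,0}=0$. If $f(z_1(x))\le0$, the intended product $(x,b(x))$ is optimal and has cost zero. Otherwise $y_\star$ is optimal and has cost $W'$.

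By (4.9),
$$\mathcal G(p)\le wN_0W'\cdot\frac\alpha2=\alpha.$$

#### The lower bound

Let $p\in\mathcal P$ with $p(y_\star)=0$. Define the continuous function
$$u(z):=\min\{p(y)+L|y-z|^2:y\in Y_0\},\qquad z\in\Omega.$$
The minimal stress of consumer $x$ in group $(e,l)$ is at most $u(z_l(x))$. It is also at most 5, because $y_\star$ is available. Hence nobody pays more than 9.

We call a consumer *misdirected* if $A_p(x)$ contains no intended product. Since the graph of $A_p$ is compact, misdirected consumers form an open set.

*Step 1. We prove that (4.13) holds at $x$ if none of the $m+1$ consumers of type $x$ attached to that constraint is misdirected.*

Let $y=(x',b)\in Y_e$ be optimal for the consumer of group $(e,0)$, and set $S:=p(y)+L|x-x'|^2$. Then $S+\gamma\le u(z_0(x))$.

For $l\ge1$, the consumer of group $(e,l)$ has an optimal intended product, so his minimal stress equals $u(z_l(x))$. Comparing with $y$ gives
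$$u(z_l(x))\le S+b_l-a\cdot b.$$
Multiplying by $a_l$ and summing yields $\sum_la_lu(z_l(x))\le S$. This proves (4.13).

*Step 2. We estimate the set where $u\ne f$.*

Let $\theta$ be the sum, over all groups of hard constraints, of the $\mu_D$-measure of the misdirected consumers. By step 1, the failure probabilities of (R1) and (R2) add up to at most $\theta$.

Call a pair $(e,x)$ *regular* if $u(z_l(x))=f(z_l(x))$ for all $l=0,\dots,m$. By Lemma 4.3 and the boundedness of the densities,
$$\sum_e\mu_D\{x:(e,x)\text{ is not regular}\}\le B_2\theta,\tag{4.15}$$
where $B_2$ depends neither on $p$ nor on $W$.

*Step 3. We compare $m_p$ with the reference cost.*

Every consumer satisfies $m_p-R_{e,l}\ge-12$. A misdirected consumer of a hard constraint satisfies $m_p-R_{e,l}\ge W-12$.

Suppose that $(e,x)$ is regular and $e$ is hard. An optimal intended product has price at most $u(z_l(x))-\gamma1_{l=0}=-R_{e,l}(x)$. Any other optimal product has cost at least $W-9\ge3$. Thus $m_p(x)\ge R_{e,l}(x)$ for every $l$.

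Suppose that $(e,x)$ is regular and $e$ is soft. Since $\sigma\ge0$, every optimal product has price at most $u(z_l(x))=-R_{e,l}(x)$. Thus $m_p(x)\ge R_{e,l}(x)$, with an excess of at least $W'$ if the consumer is misdirected. If $f(z_1(x))>0$, then (4.13) fails, and by step 1 one of the two consumers is misdirected.

*Step 4. We conclude.*

Integrate the inequalities of step 3. The reference costs contribute zero. By (4.9), the soft pairs with $f(z_1(x))>0$ have total measure $N_0\alpha/2$. Each pair that is not regular lowers the estimate by at most $12(m+1)+W'$. By (4.15),
$$\mathcal G(p)\ge wN_0W'\cdot\frac\alpha2+w(W-12)\theta-wB_3\theta=\alpha+w(W-12-B_3)\theta,$$
where $B_3$ depends neither on $p$ nor on $W$.

Choosing $W\ge12+B_3$ gives $\mathcal G(p)\ge\alpha$ for every $p\in\mathcal P$. $\square$

## 5 Counterexamples

The first example shows the elementary reason why the two values can differ.

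**Example 5.1** Take two uniform groups of mass $1/2$ and one box $Y_1$. On $Y_1$, let $v=1$ for both groups, $C=0$ for the first, and $C=2$ for the second. Normalize $p(y_\star)=0$ and set $\pi:=\min_{Y_1}p$.

If $\pi>1$, both functionals vanish. If $\pi<1$, both equal $1-\pi$. If $\pi=1$, then $\mathcal G(p)=-1/2$ and $\mathcal F(p)=1/2$. Hence $I_{\mathcal G}=-1/2$ and $I_{\mathcal F}=0$.

The second example shows that no computable bound controls the size of a nearly optimal finite product line.

**Example 5.2** Apply Theorem 3.2 with $\beta=-\vartheta$, where $\vartheta$ is given by (2.1). In the resulting market $I_{\mathcal G}$ is rational, while
$$I_{\mathcal F}=\overline{\mathcal F}(p_0)=\inf_kI_k=\beta$$
is not computable.

Moreover, there is no computable function $k(n)$ such that $I_{k(n)}\le\beta+1/n$ for every $n\ge1$. If there were, Theorem 3.1(3) would give
$$\beta=\sup_{n,j}\,\bigl(G_{k(n),j}-1/n\bigr).$$
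Then $\beta$ would also be lower semicomputable, and hence computable.

The third example concerns the optimistic problem.

**Example 5.3** Apply Theorem 3.3 with $\alpha=\vartheta$. An optimal price list exists, and the finite problems of Theorem 3.1 converge to its cost $I_{\mathcal G}$. Nevertheless, no computable sequence of rationals converges to $I_{\mathcal G}$ with a computable error bound tending to zero.

Our proof of Theorem 3.3 uses singular type distributions in an essential way: they make digitwise products available as coordinates of the type. We do not know whether $I_{\mathcal G}$ can be uncomputable when all groups are uniform.
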